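# Multi-task Transfer RL under Collective Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study representation transfer in low-rank Markov Decision Processes (MDPs) when the source tasks cover the target only collectively. Their datasets may even have disjoint supports. The shared representation is then not identifiable, and earlier guarantees avoid this case by requiring overlap or a generative model.

We prove that collective coverage suffices. From $K$ sources of rank $d$, our algorithm computes a list of $\exp(\tilde O(Kd^2))$ representations, one of which is accurate wherever the sources jointly cover the target. The number of target episodes needed is therefore independent of the representation class, both offline and online. For Block MDPs with shared latent dynamics, and more generally for informative sources, this removes the generative model required by Agarwal et al. (2023).

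We also prove three lower bounds. Collective coverage is necessary for guarantees that hold for every representation class. The factor $Kd^2$ is optimal up to logarithms when $K\ge d$. Least-squares planning on any frozen representation can need exponentially many target episodes, although the tasks share their representation exactly.

## 1 Introduction

Pre-training aims to pay for a representation once and reuse it in later tasks. Low-rank MDPs make this goal precise. Learning one task with an unknown representation from a class $\Phi$ takes a number of episodes that grows with $\log|\Phi|$. Transfer succeeds if source data remove this term from the cost of a new target task.

In reinforcement learning (RL), each task generates its own distribution of observations. A robot may have logs from $K$ separate rooms and then face a task that passes through all of them. No single dataset covers the target, but their union does.

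Bose, Du and Fazel (2024) proposed that exploration by some sources should compensate for gaps in others. However, their bound uses the minimum over sources of a neighborhood density, and their sufficient condition uses a harmonic mean. The bound does not vanish at a point if even one source stays far from it.

There is a real obstruction. On a region visited by only one source, the representation is determined at best up to a linear change of coordinates, and this change may differ between regions. Agarwal et al. (2023) showed that transferring a learnt feature map can fail even with online access to the sources. They obtained positive results by making every source visit the states of the others, using a generative model or a reachability assumption on raw observations. They left open whether their lower bound can be avoided in other ways. This raises the following question:

*Is few-shot transfer possible when the source tasks cover the target only collectively?*

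We show that it is, provided that pre-training returns a list of representations. Our contributions are as follows.

1. We define a *collective occupancy density*, which adds up the information that the sources provide at each state-action pair. We construct a list of log-size $\tilde O(Kd^2)$ that contains a representation accurate under this density, together with a pointwise uncertainty quantifier (cf. Theorem 1). This step needs no coverage or task diversity assumption.

2. We give offline guarantees whose target sample size is linear in $Kd^2$ and independent of the function classes. They hold under single-policy coverage (cf. Theorem 2), with a faster rate for well explored target data (cf. Theorem 3).

3. We give an online guarantee (cf. Theorem 4). It yields transfer without a generative model under the remaining assumptions of Agarwal et al. (2023), whenever the sources are informative (cf. Corollary 1). The added condition cannot simply be dropped.

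4. We show that collective coverage is necessary (cf. Theorem 5) and that $Kd^2$ is optimal (cf. Theorem 6). We also show that freezing the representation, as earlier algorithms for this problem do, can be exponentially worse than keeping a list (cf. Theorem 7).

These results concern sample complexity. Our algorithms search over the list and do not run in polynomial time. Remark 3 shows that a polynomial-time algorithm for the general problem would learn noisy parities.

### 1.1 Related Work

**Transfer in Low-rank MDPs:** Cheng et al. (2022) and Ishfaq et al. (2024) assume that every source reaches every state. Agarwal et al. (2023) assume either such reachability or a generative model, and Sam et al. (2024) use a generative model. Bose et al. (2024) are closest to us. We take from them the offline problem and the idea of penalizing representation error pointwise. Their bounds can exploit the geometry of a particular class $\Phi$, whereas ours hold for every finite class.

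**Multi-task Representation Learning:** For nonlinear representations, Du et al. (2021a) and Tripuraneni et al. (2020) assume a common input distribution. Zhang et al. (2024) allow different distributions, and their sufficient condition asks individual sources to cover the target. Tran et al. (2026) study pooled coverage in tabular inverse RL. They note that the tasks visiting a state must span the latent directions, which resembles our local condition, but their guarantee uses a global restricted eigenvalue condition. Chua et al. (2021) separate frozen from fine-tuned representations when sharing is approximate. In our separation it is exact.

**Techniques:** Selecting from a list with a small trusted sample is an idea from robust learning (Charikar et al., 2017). Our uncertainty quantifier is a multiscale version of Rejectron (Goldwasser et al., 2020). Our planners adapt pessimistic actor-critic (Xie et al., 2021; Zanette et al., 2021), fitted value iteration (Munos and Szepesvári, 2008) and OLIVE (Jiang et al., 2017). Parities are a standard hard case for linear methods (Daniely and Malach, 2020). The main new ingredients are the bound on the list size, its link to collective coverage, and the hard transfer instances.

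## 2 Preliminaries

We consider episodic MDPs with horizon $H\ge2$, a countable state space $\mathcal S$ and $A\ge2$ actions. We write $x=(s,a)$. Task $0$ is the target and tasks $1,\dots,K$ are the sources. Each task has its own initial distribution. The target's initial distribution and rewards $r_h(x)\in[0,1]$ are known.

In the target, $J(\pi)$ is the expected total reward of $\pi$, and $\nu_h^\pi$ is the law of $x_h$ under $\pi$. We set $\mathrm{SubOpt}(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. Transitions matter only for $h<H$, and all coverage conditions refer to these steps.

**Definition 2.1** (Heads): Fix a known convex subset $\mathcal U$ of the unit ball of $\mathbb R^d$. A *head* is a map $\mu:\mathcal S\to\mathbb R^d$ such that $\mu^\top u:=\mu(\cdot)^\top u$ is a probability distribution for every $u\in\mathcal U$, and $\|\sum_s g(s)\mu(s)\|_2\le\sqrt d$ for every $g:\mathcal S\to[0,1]$.

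**Assumption 1** (Common Representation): The transitions are $P_{i;h}(\cdot\mid x)=\mu_{i;h}^{*\top}\phi_h^*(x)$. The map $\phi_h^*$ lies in a known finite class $\Phi$ of maps into $\mathcal U$. The source heads lie in a known finite class $\Upsilon$ of heads. The target head is arbitrary.

**Assumption 2** (Data Collection): Each source provides $N_S$ episodes and, in the offline setting, the target provides $n$. The episodes are independent, and each task uses a fixed unknown behavior policy.

Let $\rho_{i;h}$ be the law of $x_h$ in the data of task $i$, and let $\bar\rho_h=\frac1K\sum_{i=1}^K\rho_{i;h}$. We use the same symbols for the state marginals. The seminorm
$$\|v\|_{i;h}=\|\mu_{i;h}^{*\top}v\|_1$$
measures how visible a feature error $v$ is in task $i$.

**Definition 2.2** (Collective Occupancy Density):
$$D_h(x)=\min\left\{\bar\rho_h(x),\ \inf_{v\in\mathcal U-\mathcal U,\ \|v\|_{0;h}>0}\ \frac1K\sum_{i=1}^K\rho_{i;h}(x)\frac{\|v\|_{i;h}^2}{\|v\|_{0;h}^2}\right\}.$$

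Thus $D_h(x)$ is large if every error that matters to the target is visible to some source that often visits $x$. That source may depend on both the point and the direction of the error. The learner does not know $D_h$.

We call the sources *$\kappa$-informative*, for $\kappa\ge1$, if $\|v\|_{0;h}\le\kappa\|v\|_{i;h}$ for all $i$, $h$ and $v\in\mathcal U-\mathcal U$.

**Proposition 1.**

(i) If the sources are $\kappa$-informative, then $D_h\ge\bar\rho_h/\kappa^2$.

(ii) Suppose that the *pointwise linear span* condition of Agarwal et al. (2023) holds: $\mu^*_{0;h}(s')=\sum_{i=1}^K\alpha_{i;h}(s')\mu^*_{i;h}(s')$ with $|\alpha_{i;h}|\le\alpha_{\max}$. Then $D_h(x)$ is at least $(K\alpha_{\max})^{-2}$ times the harmonic mean of $\rho_{1;h}(x),\dots,\rho_{K;h}(x)$.

(iii) Let $I=\{i\in[K]:\rho_{i;h}(x)>0\}$. Then $D_h(x)>0$ if and only if $I\neq\emptyset$ and there is no pair $u,u'\in\mathcal U$ with
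$$\|u-u'\|_{i;h}=0\ \text{ for all }i\in I,\qquad \|u-u'\|_{0;h}>0.\tag{1}$$

Part (ii) gives a harmonic mean, as in Bose et al. (2024). Part (i) gives the arithmetic mean, so that only the union of the datasets matters.

For example, consider Block MDPs with shared latent dynamics and task-specific emissions. Take $\phi_h^*(x)$ to be the law of the next latent state. Emissions of different latent states have disjoint supports, so $\|v\|_{i;h}=\|v\|_1$ and $\kappa=1$.

**Notation:** We take $\delta\le1/2$ and set
$$\Xi=\log(H|\Phi|/\delta)+K\log|\Upsilon|.$$
The symbols $c$ and $\lesssim$ refer to absolute constants. The notation $\tilde O$ hides logarithms of $A,K,d,H,1/\varepsilon,1/\delta$ and the coverage constants. It hides no dependence on $\Phi$ or $\Upsilon$.

## 3 Representation Learning

Fix a step $h$ and drop it from the notation. Fix an accuracy $\zeta\in(0,1]$, and set
$$\Lambda=Kd^2\log^2(2d/\zeta),\qquad \eta=\sqrt{A\zeta\log_2(4/\sqrt\zeta)}.$$
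Let $x^{i;\tau}=(s^{i;\tau},a^{i;\tau})$ be the pair observed in episode $\tau$ of source $i$, and let $s_+^{i;\tau}$ be the next state. For functions $F_1,\dots,F_K$, write
$$\|(F_i)\|_S^2=\frac1{KN_S}\sum_{i,\tau}F_i(x^{i;\tau})^2.$$

### 3.1 Learning a List of Representations

We start from the usual Maximum Likelihood Estimate (MLE):
$$(\hat\phi,\hat\mu_{1:K})\in\arg\max_{\phi\in\Phi,\ \mu_{1:K}\in\Upsilon^K}\ \sum_{i,\tau}\log\mu_i(s_+^{i;\tau})^\top\phi(x^{i;\tau}).\tag{2}$$

**Lemma 1.** If $KN_S\ge c\,\Xi/\zeta$, then with probability at least $1-\delta/(3H)$,
$$\big\|\big(\|\hat\mu_i^\top\hat\phi-\mu_i^{*\top}\phi^*\|_1\big)\big\|_S^2\le\zeta.$$

The MLE predicts each source well, but its coordinates may be inconsistent across regions. A learner who knew the true heads could repair this by finding $\phi$ with $\mu_i^{*\top}\phi\approx\hat\mu_i^\top\hat\phi$ on the data of each source $i$. Guessing the heads would cost $K\log|\Upsilon|$ bits.

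The repair, however, uses a head only through a seminorm of the $2d$-dimensional vector $(\phi(x),\hat\phi(x))$. Such a seminorm has a short description, however complex the head is.

**Lemma 2** (Sketches). There is a family $\mathcal B$ of functions $\mathcal U^2\to[0,2]$, depending only on $\mathcal U$ and $\zeta$, with $\log|\mathcal B|\lesssim d^2\log^2(2d/\zeta)$ and the following property. For any two heads $\mu,\mu'$, some $b\in\mathcal B$ satisfies, for all $u,u'\in\mathcal U$,
$$\|\mu^\top u-\mu'^\top u'\|_1\le b(u,u')\le2\|\mu^\top u-\mu'^\top u'\|_1+2\sqrt\zeta.\tag{3}$$

We call $b$ a *sketch* of $(\mu,\mu')$, and write $b(\phi,\phi')$ for the function $x\mapsto b(\phi(x),\phi'(x))$. Algorithm 1 tries every tuple of sketches and keeps at most one representation for each.

### 3.2 Pointwise Uncertainty for the List

An offline planner also needs to know where a candidate is unreliable. The largest disagreement among all plausible representations can be large almost everywhere when $\Phi$ is rich. We therefore use only a few representations, adding one when it exposes an error on many source states.

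**Algorithm 1: List Pre-training**

1. Compute the MLE (2) and set $\mathcal L=\emptyset$.
2. For each $\theta=(b_0,\dots,b_K)\in\mathcal B^{K+1}$:
   - Let $\Phi_\theta=\{\phi\in\Phi:\|(b_i(\phi,\hat\phi))\|_S\le4\sqrt\zeta\}$. If this set is empty, skip $\theta$.
   - Choose any $\phi_\theta\in\Phi_\theta$ and set $\Gamma\equiv\sqrt\zeta$.
   - Say that $\phi$ *violates* a state $s$ if $b_0(\phi,\phi_\theta)(s,a)>\Gamma(s,a)$ for some action $a$. While some $\phi\in\Phi_\theta$ violates more than an $\eta$ fraction of the $KN_S$ states $s^{i;\tau}$, set $\Gamma\leftarrow\max\{\Gamma,\,2b_0(\phi,\phi_\theta)\}$.
   - Add $(\phi_\theta,\Gamma)$ to $\mathcal L$.
3. Return $\mathcal L$.

**Theorem 1** (Representation Transfer Error). Suppose that Assumptions 1 and 2 hold and that $KN_S\ge c\,\Xi/\zeta$. Algorithm 1 returns lists with $\log|\mathcal L_h|\lesssim\Lambda$. With probability at least $1-\delta$, each $\mathcal L_h$ contains a pair $(\phi_h^\circ,\Gamma_h^\circ)$ for which
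$$\mathrm{err}_h(x)=\|\mu_{0;h}^{*\top}\phi_h^\circ(x)-P_{0;h}(\cdot\mid x)\|_1$$
satisfies the following.

(a) $\sum_xD_h(x)\,\mathrm{err}_h(x)^2\le51\zeta$.

(b) $\sum_xD_h(x)\,\Gamma_h^\circ(x)^2\lesssim\eta$.

(c) The set $G_h=\{s:\mathrm{err}_h(s,a)\le\Gamma_h^\circ(s,a)\text{ for all }a\}$ has $\bar\rho_h(G_h^c)\le4\eta$.

*Proof Sketch:* One tuple $\theta$ sketches the pairs $(\mu_i^*,\hat\mu_i)$. Every member of its set $\Phi_\theta$ fits all sources when combined with their *true* heads. Hence the same error vector $\phi(x)-\phi^*(x)$ appears in every source, and the information from different sources adds up as in Definition 2.2. Each update doubles $\Gamma$ at many sample points, so there are few updates. The full proof is in Appendix B.

**Remark 1** (Adaptive Sources). Theorem 1 uses only supermartingale inequalities. It remains true if the policy for each source episode depends on earlier episodes. In that case, $\rho_{i;h}$ is the average of the conditional laws of $x_h^{i;\tau}$.

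## 4 Transfer to the Target Task

From now on, Assumptions 1 and 2 are in force, and $P_hV(x)=\sum_{s'}P_{0;h}(s'\mid x)V(s')$. Let $\mathcal W$ be a minimal $H\sqrt\zeta$-net of the ball of radius $H\sqrt d$ in $\mathbb R^d$. Set $\mathcal F_H=\{0\}$ and, for $h<H$,
$$\mathcal F_h=\left\{\mathrm{clip}_{[0,H-h]}\big(\phi^\top w-\iota H\Gamma\big):(\phi,\Gamma)\in\mathcal L_h,\ w\in\mathcal W,\ \iota\in\{0,2\}\right\}.$$
These classes are independent of the target data, and $\log|\mathcal F_h|\lesssim\Lambda$.

For $f\in\mathcal F=\prod_h\mathcal F_h$, put
$$Q_h^f=r_h+f_h,\qquad V_h^{f,\pi}(s)=\sum_a\pi_h(a\mid s)Q_h^f(s,a).$$
Let $\pi^f$ be greedy for $Q^f$, with a fixed tie-breaking order, and let $V^f=V^{f,\pi^f}$. On a batch of target episodes, $\hat\ell_h(g,V)$ is the average of $(g(x_h)-V(s_{h+1}))^2$.

**Algorithm 2: Pessimistic List Transfer**

1. Split the target data into $T$ equal batches. Let $\pi^1$ be the uniform policy.
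2. For $t=1,\dots,T$:
   - On batch $t$, set $\hat{\mathcal E}_h(f)=\hat\ell_h(f_h,V_{h+1}^{f,\pi^t})-\min_{g\in\mathcal F_h}\hat\ell_h(g,V_{h+1}^{f,\pi^t})$.
   - Choose $f^t\in\mathcal F$ minimizing $\mathbb EV_1^{f,\pi^t}(s_1)+\lambda\sum_{h<H}\hat{\mathcal E}_h(f)$.
   - Set $\pi_h^{t+1}(a\mid s)\propto\pi_h^t(a\mid s)\exp\big(\sqrt{\log A/(H^2T)}\;Q_h^{f^t}(s,a)\big)$.
3. Return the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^T$.

**Theorem 2** (Offline Transfer). Let $\varepsilon\in(0,1)$ and $C_S,C_T\ge1$ be given, and suppose that $\rho_{0;h}\le C_SD_h$ for all $h$. For suitable $\zeta,\lambda,T$, sample sizes
$$KN_S=\tilde O\!\left(\frac{AC_S^2C_T^2H^8\,\Xi}{\varepsilon^4}\right),\qquad n=\tilde O\!\left(\frac{C_TH^8\,Kd^2}{\varepsilon^4}\right)$$
suffice for the following. With probability at least $1-2\delta$, the output of Algorithm 2 satisfies $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every policy $\pi$ with $\nu_h^\pi\le C_T\rho_{0;h}$ for all $h$.

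Three quantities govern this guarantee.

1. **Collective Coverage of the Target Data:** The constant $C_S$ enters $n$ only logarithmically. In the Block MDP example, $C_S=1$ when $\rho_{0;h}=\bar\rho_h$, even if the sources have disjoint supports.
2. **Target Coverage of the Comparator:** The constant $C_T$ concerns one policy. No dataset needs to cover the others.
3. **Cost of Alignment:** The factor $Kd^2$ pays for reconciling the coordinates of the sources. The complexity $\Xi$ of the function classes is paid entirely with source data.

**Remark 2** (Source Selection). Suppose that an unknown set of $k$ sources already covers the target. Run Algorithm 1 on every set of $k$ sources and merge the lists. The merged list has log-size $\tilde O(kd^2)$ and contains the good pair for that set. Theorems 2–4 then hold with $k$ in place of $K$, and with $D_h$ computed from that set.

### 4.1 Well Explored Target Datasets

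If the target data cover all policies, pessimism is unnecessary. Fitted value iteration sets $f_H=0$ and chooses $f_h\in\arg\min_{g\in\mathcal F_h}\hat\ell_h(g,V_{h+1}^f)$ backwards in $h$, using all $n$ episodes.

**Theorem 3.** Suppose that $KN_S\ge c\,\Xi/\zeta$, and that $\rho_{0;h}\le C_SD_h$ and $\nu_h^\pi\le C_T\rho_{0;h}$ for all $h$ and $\pi$. With probability at least $1-2\delta$,
$$\mathrm{SubOpt}(\pi^f)\lesssim H^2\sqrt{C_T}\left(\sqrt{C_S\zeta}+\sqrt{\frac{Kd^2\log^2(2d/\zeta)+\log(H/\delta)}{n}}\right).$$

### 4.2 Online Access without a Generative Model

**Theorem 4** (Online Transfer). Let $\varepsilon\in(0,1)$, and suppose that $\nu_h^\pi\le C_SD_h$ for all $h$ and $\pi$. Given $KN_S=\tilde O(C_SdH^4\Xi/\varepsilon^2)$ source episodes, Algorithm 3 in Appendix D returns an $\varepsilon$-optimal policy with probability at least $1-2\delta$. It uses $\tilde O(AH^6Kd^4/\varepsilon^2)$ online target episodes.

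**Corollary 1.** Suppose that the tasks have a common initial distribution and satisfy the pointwise linear span condition. Suppose that, in each source and at each step, some policy has $\mathbb E[\phi_h^*\phi_h^{*\top}]\succeq\psi I$. If the sources are $\kappa$-informative, then online access suffices for transfer. With probability at least $1-3\delta$, the learner finds an $\varepsilon$-optimal target policy using
$$\mathrm{poly}(A,K,d,H,\kappa,\alpha_{\max},1/\psi,1/\varepsilon,\Xi)$$
source episodes and $\tilde O(AH^6Kd^4/\varepsilon^2)$ target episodes.

This covers the Block MDP example of Agarwal et al. (2023), with no overlap between the sources after the initial state. It is consistent with their lower bound, which concerns a feature map fixed before the target is seen. Appendix E shows that without informativeness, the other hypotheses do not permit transfer by any algorithm.

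## 5 Lower Bounds

The instances in this section have $H=2$, so we omit the step index. All the lower bounds allow unlimited source data.

By Proposition 1(iii), the obstruction to collective coverage is a pair satisfying (1). Our first result shows that any such pair prevents transfer for some class $\Phi$, whatever the heads are.

**Theorem 5** (Necessity of Collective Coverage). Fix heads $\mu_0^*,\dots,\mu_K^*$, a set $I\subseteq[K]$, and $u,u'$ satisfying (1). For every $L$, there is a family of instances with these heads and $|\Phi|=2^L$, in which every source in $I$ visits every state-action pair of the target. Any learner using at most $L/2$ target episodes, even online, has expected suboptimality at least $\|u-u'\|_0/8$ on some instance.

The next result matches the target term of Theorem 3 in $K,d,C_T$ and $n$, up to logarithms.

**Theorem 6** (Cost of Alignment). Let $K\ge d\ge4$, $C_T\ge3$ and $n\ge1$. There is a family of instances satisfying the coverage conditions of Theorem 3, with $C_S\lesssim K+d^4$, on which every offline learner has worst-case expected suboptimality
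$$\gtrsim\min\left\{1,\sqrt{C_TKd^2/n}\right\}.$$

Finally, we consider frozen representations. Let $R_\tau$ be the final reward in target episode $\tau$. A *linear planner* acts greedily with respect to scores
$$\hat Q(x)=c(x)+\sum_{\tau=1}^nk_\tau(x)R_\tau,$$
possibly clipped to a fixed interval. The functions $c,k_\tau$ and the tie-breaking rule may depend arbitrarily on the source data, the first-step target pairs and internal randomness.

This class includes least-squares value iteration on frozen features of any dimension, and kernel ridge regression. It also includes the penalized planner of Bose et al. (2024), when the last-step value is set to the known reward.

**Theorem 7** (Frozen Representations). For every $m\ge1$, there is a family of instances with $d=m+2$ and $K=2m+2$. It satisfies the pointwise linear span condition with $\alpha_{\max}=2m$, and the coverage conditions of Theorem 3 with $C_S=2K^2$ and $C_T=2$. Moreover:

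(a) For any map $\psi$ into $\mathbb R^p$ computed from the source data, some instance has
$$\mathbb E\,\inf_{\mu':\mathcal S\to\mathbb R^p}\ \mathbb E_{x\sim\rho_0}\|\mu'^\top\psi(x)-P_0(\cdot\mid x)\|_1^2\ge1-p/2^m.$$

(b) There is an absolute constant $k_0$ such that, if $(n+1)^{k_0+1}\le2^{m-1}$, every linear planner has expected suboptimality at least $1/16$ on some instance.

Linear planners thus need $2^{\Omega(d)}$ target episodes on a family where Theorem 3 needs $\tilde O(d^3/\varepsilon^2)$. Part (a) also shows that Theorem 1(a) fails for any single representation of subexponential dimension.

**Remark 3** (Computation). A variant of this family has source data that can be simulated, and target data that are parity examples with noise rate $1/4$ (Appendix E). A polynomial-time transfer algorithm under collective coverage would therefore learn parities with noise in polynomial time.

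## 6 Conclusion

Sources that only jointly cover a target can remove the complexity of the representation class from its sample cost. They leave an ambiguity of $\tilde O(Kd^2)$ bits per step, which target data can resolve. This cost is unavoidable in the worst case, and a frozen representation can make it exponential.

**Future Work.** We do not claim that the $\varepsilon^{-4}$ rates in Theorem 2, the extra factor $Ad^2$ in Theorem 4, or the powers of $H$ are optimal. It is also open whether an oracle-efficient algorithm exists for $\kappa$-informative sources, to which Remark 3 does not apply.

## Appendix A: Proofs of Proposition 1 and the Lemmas

**Proof of Proposition 1.** Part (i) is immediate from the definition.

For (ii), the triangle inequality gives $\|v\|_0\le\alpha_{\max}\sum_i\|v\|_i$. Taking $v\in\mathcal U$ shows that $K\alpha_{\max}\ge1$. We may assume that every $\rho_i(x)$ is positive. By Cauchy–Schwarz,
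$$\|v\|_0^2\le\alpha_{\max}^2\Big(\sum_i\frac1{\rho_i(x)}\Big)\sum_i\rho_i(x)\|v\|_i^2.$$
This bounds the infimum in Definition 2.2. The other term, $\bar\rho(x)$, is at least the harmonic mean.

For (iii), necessity is clear. The set $\mathcal U-\mathcal U$ is convex and symmetric, so its nonnegative multiples form a linear space. If no pair satisfies (1), then on this space the kernel of the seminorm $(\sum_i\rho_i(x)\|v\|_i^2)^{1/2}$ lies in the kernel of $\|\cdot\|_0$. In finite dimensions, the second seminorm is then bounded by a multiple of the first. ∎

**Proof of Lemma 1.** This is the standard MLE argument (Agarwal et al., 2020). For distributions $P,P'$, we have $\sum_s\sqrt{P(s)P'(s)}\le\exp(-\|P-P'\|_1^2/8)$. Hence, for fixed candidate kernels $P'_{1:K}$, the product
$$\prod_{i,\tau}\sqrt{\frac{P_i'(s_+^{i;\tau}\mid x^{i;\tau})}{P_i(s_+^{i;\tau}\mid x^{i;\tau})}}\ \exp\Big(\tfrac18\|P_i'(\cdot\mid x^{i;\tau})-P_i(\cdot\mid x^{i;\tau})\|_1^2\Big)$$
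has expectation at most one. Apply Markov's inequality and a union bound over $\Phi\times\Upsilon^K$. At the MLE, the likelihood ratio is at least one. Its sum of squared errors is therefore at most $8\log(3H|\Phi||\Upsilon|^K/\delta)\le KN_S\zeta$. ∎

**Proof of Lemma 2.** Talagrand (1990) proved that every $p$-dimensional subspace of $L_1$ embeds linearly into $\ell_1^q$ with distortion at most $2$, where $q\lesssim p\log(2p)$.

Apply this to the range of the map $Tz=\mu^\top u-\mu'^\top u'$, where $z=(u,u')\in\mathbb R^{2d}$. We obtain a $q\times2d$ matrix $B^0$, with $q\lesssim d\log(2d)$ independent of the heads, such that
$$\|Tz\|_1\le\|B^0z\|_1\le2\|Tz\|_1.$$
Each coordinate of a head has $\ell_1$ norm at most $2\sqrt d$. So the entries of $B^0$ have absolute value at most $4\sqrt d$.

Round the entries toward zero to multiples of $\sqrt\zeta/(2qd)$, obtaining $B$. For $z\in\mathcal U^2$, we have $\|(B-B^0)z\|_1\le\sqrt\zeta$ and $\|Tz\|_1\le2$. Thus $b(z)=\min\{2,\|Bz\|_1+\sqrt\zeta\}$ satisfies (3). Let $\mathcal B$ consist of these functions for all matrices on the grid. There are at most $(1+16qd^{3/2}/\sqrt\zeta)^{2qd}$ of them. ∎

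We also use a standard concentration bound. Let $Z_t\in[0,B]$ be a finite adapted sequence, and let $\mathbb E_t$ denote expectation given the past. With probability at least $1-\delta'$,
$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2B\log(1/\delta').\tag{4}$$
This follows from $\mathbb E_te^{-Z_t/B}\le e^{-\mathbb E_tZ_t/(2B)}$ and Markov's inequality.

## Appendix B: Proof of Theorem 1

The bound on the list size follows from Lemma 2. Fix $h$. We use three events, each failing with probability at most $\delta/(3H)$.

**Termination.** We always have $\sqrt\zeta\le\Gamma\le4$. Hence the potential
$$\frac1{KN_S}\sum_{i,\tau}\sum_a\log_2\frac{\Gamma(s^{i;\tau},a)}{\sqrt\zeta}$$
lies between $0$ and $A\log_2(4/\sqrt\zeta)=\eta^2/\zeta$. An update never decreases $\Gamma$, and it at least doubles $\Gamma$ at some action of each violated state. It therefore increases the potential by at least $\eta$. There are at most $\eta/\zeta$ updates.

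**Part (a).** Let $b_i$ be a sketch of $(\mu_i^*,\hat\mu_i)$ for $i\ge1$. Let $b_0$ be a fixed, nonrandom sketch of $(\mu_0^*,\mu_0^*)$. Put $\theta=(b_0,\dots,b_K)$.

On the event of Lemma 1, the upper bound in (3) gives
$$\|(b_i(\phi^*,\hat\phi))\|_S\le2\sqrt\zeta+2\sqrt\zeta.$$
Thus $\phi^*\in\Phi_\theta$. Let $(\phi^\circ,\Gamma^\circ)$ be the pair added for $\theta$.

For any $\phi\in\Phi_\theta$, the lower bound in (3) gives, at every point,
$$\|\phi-\phi^*\|_i\le b_i(\phi,\hat\phi)+\|\hat\mu_i^\top\hat\phi-\mu_i^{*\top}\phi^*\|_1.$$
Hence $\|(\|\phi-\phi^*\|_i)\|_S\le5\sqrt\zeta$.

For the second event, apply (4) with $B=4$ to the variables $\|\phi(x^{i;\tau})-\phi^*(x^{i;\tau})\|_i^2$, and take a union bound over all $\phi\in\Phi$. Together with Definition 2.2, this gives, for every $\phi\in\Phi_\theta$,
$$\sum_xD(x)\|\phi(x)-\phi^*(x)\|_0^2\le\frac1K\sum_i\mathbb E_{\rho_i}\|\phi-\phi^*\|_i^2\le2\cdot25\zeta+\zeta.\tag{5}$$
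Taking $\phi=\phi^\circ$ proves (a).

**Part (b).** Since $\sum_xD(x)\le1$, inequalities (3) and (5) give $\sum_xD(x)\,b_0(\phi,\phi^\circ)(x)^2\lesssim\zeta$ for all $\phi\in\Phi_\theta$. If the updates used $\varphi_1,\dots,\varphi_j$, then
$$(\Gamma^\circ)^2\le\zeta+4\sum_{l\le j}b_0(\varphi_l,\phi^\circ)^2.$$
The claim follows from $j\le\eta/\zeta$ and $\zeta\le\eta$.

**Part (c).** For a sequence $\varphi=(\varphi_0,\dots,\varphi_j)$ in $\Phi$ with $j\le\eta/\zeta$, let $E_\varphi$ be the set of states at which, for some action,
$$b_0(\phi^*,\varphi_0)>\max\big\{\sqrt\zeta,\ 2b_0(\varphi_1,\varphi_0),\dots,2b_0(\varphi_j,\varphi_0)\big\}.$$
These sets are nonrandom, and there are at most $(2|\Phi|)^{\eta/\zeta+1}$ of them. Let $\hat\rho$ be the empirical distribution of the source states. For the third event, (4) and a union bound give, for every such $\varphi$,
$$\bar\rho(E_\varphi)\le2\hat\rho(E_\varphi)+\frac{2(\eta/\zeta+1)\log(2|\Phi|)+2\log(3H/\delta)}{KN_S}\le2\hat\rho(E_\varphi)+2\eta.$$
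Take $\varphi_0=\phi^\circ$, followed by the representations used in the updates. Since $\phi^*\in\Phi_\theta$ and the loop has stopped, $\hat\rho(E_\varphi)\le\eta$. Since $\mathrm{err}\le b_0(\phi^*,\phi^\circ)$, we have $G^c\subseteq E_\varphi$. This proves (c). A union bound over $h$ completes the proof. ∎

## Appendix C: Proofs of Theorems 2 and 3

In Appendices C and D, we condition on source data for which the conclusion of Theorem 1 holds. Write $\|g\|_\rho^2=\sum_x\rho(x)g(x)^2$.

### C.1 Auxiliary Results

**Lemma 3.** For $h<H$ and every $V:\mathcal S\to[0,H-h]$, there are $g_V,\underline g_V\in\mathcal F_h$ such that
$$\|g_V-P_hV\|_{D_h}^2\lesssim H^2\zeta,\qquad\|\underline g_V-P_hV\|_{D_h}^2\lesssim H^2\eta,$$
and $\underline g_V(s,a)\le P_hV(s,a)$ for all $s\in G_h$ and all $a$.

*Proof.* Choose $w\in\mathcal W$ within $H\sqrt\zeta$ of $\sum_sV(s)\mu_{0;h}^*(s)$. Then
$$|\phi_h^{\circ\top}w-P_hV|\le H(\mathrm{err}_h+\sqrt\zeta).$$
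On $G_h$, the right side is at most $2H\Gamma_h^\circ$. Define $g_V$ with $\iota=0$ and $\underline g_V$ with $\iota=2$, and apply Theorem 1(a) and (b). Clipping preserves the claims because $P_hV\in[0,H-h]$. ∎

Define the residual $e_h^{f,\pi'}=f_h-P_hV_{h+1}^{f,\pi'}$. Telescoping along an episode of $\pi$ gives
$$J(\pi)-\mathbb EV_1^{f,\pi'}=\sum_{h\le H}\mathbb E_\pi\big[Q_h^f(x_h)-V_h^{f,\pi'}(s_h)\big]-\sum_{h<H}\mathbb E_\pi e_h^{f,\pi'}(x_h).\tag{6}$$
For $\pi'=\pi^f$, the first sum is nonpositive, and it vanishes if also $\pi=\pi^f$. We write $e_h^f=e_h^{f,\pi^f}$.

Next, fix $g,V$ with values in $[0,H]$, and let
$$Z=(g(x_h)-V(s_{h+1}))^2-(P_hV(x_h)-V(s_{h+1}))^2.$$
Then $|Z|\le H^2$, $\mathbb EZ=\|g-P_hV\|_{\rho_{0;h}}^2$ and $\mathbb EZ^2\le4H^2\mathbb EZ$. On $m$ independent episodes, Bernstein's inequality gives
$$\tfrac12\|g-P_hV\|_{\rho_{0;h}}^2-\beta\le\hat\ell_h(g,V)-\hat\ell_h(P_hV,V)\le\tfrac32\|g-P_hV\|_{\rho_{0;h}}^2+\beta\tag{7}$$
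with probability at least $1-\delta'$, where $\beta=cH^2\log(2/\delta')/m$.

### C.2 Proof of Theorem 2

Let $m$ be the batch size. The policy $\pi^t$ is independent of batch $t$, and $V_{h+1}^{f,\pi^t}$ depends on $f$ only through $f_{h+1}$. So, with probability at least $1-\delta$, inequality (7) holds for all $t$, $h$, $g\in\mathcal F_h$ and $V=V_{h+1}^{f,\pi^t}$, with
$$\beta\lesssim H^2\big(\Lambda+\log(HT/\delta)\big)/m.$$
Using $g_V$ from Lemma 3 for the lower bound, we get, for every $f$,
$$\tfrac12\|e_h^{f,\pi^t}\|_{\rho_{0;h}}^2-cH^2C_S\zeta-2\beta\le\hat{\mathcal E}_h(f)\le\tfrac32\|e_h^{f,\pi^t}\|_{\rho_{0;h}}^2+2\beta.\tag{8}$$

**A pessimistic critic.** The policy $\pi^t$ may reach states where the uncertainty quantifier is invalid. We construct a critic that assigns no continuation value to those states. Put $G_H=\mathcal S$ and $\underline f_H=0$, and define backwards
$$W_{h+1}=V_{h+1}^{\underline f,\pi^t}\,\mathbf 1_{G_{h+1}},\qquad\underline f_h=\underline g_{W_{h+1}}.$$

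We claim that $W_h$ is at most the true value function of $\pi^t$ at every state. At step $H$ the two are equal. For $h<H$, the claim on $G_h$ follows by induction from $\underline f_h\le P_hW_{h+1}$. Outside $G_h$, we have $W_h=0$.

Since $\rho_{0;h}\le C_SD_h\le C_S\bar\rho_h$, Theorem 1(c) gives $\rho_{0;h}(G_h^c)\le4C_S\eta$. Therefore
$$\mathbb EV_1^{\underline f,\pi^t}\le J(\pi^t)+4HC_S\eta.$$
By Jensen's inequality and Lemma 3,
$$\|e_h^{\underline f,\pi^t}\|_{\rho_{0;h}}^2\le2\|\underline f_h-P_hW_{h+1}\|_{\rho_{0;h}}^2+2H^2\rho_{0;h+1}(G_{h+1}^c)\lesssim H^2C_S\eta.$$
Now compare the objective at $f^t$ with its value at $\underline f$, and apply (8). Writing $e_h^t=e_h^{f^t,\pi^t}$, we obtain
$$\mathbb EV_1^{f^t,\pi^t}+\frac\lambda2\sum_{h<H}\|e_h^t\|_{\rho_{0;h}}^2\le J(\pi^t)+4HC_S\eta+c\lambda H(H^2C_S\eta+\beta).\tag{9}$$

**Comparison with a covered policy.** If $\nu_h^\pi\le C_T\rho_{0;h}$, then
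$$|\mathbb E_\pi e_h^t|\le\sqrt{C_T}\,\|e_h^t\|_{\rho_{0;h}}\le\frac\lambda2\|e_h^t\|_{\rho_{0;h}}^2+\frac{C_T}{2\lambda}.$$
The regret bound for exponential weights gives, for every $h,s,a$,
$$\sum_{t\le T}\big[Q_h^{f^t}(s,a)-V_h^{f^t,\pi^t}(s)\big]\le2H\sqrt{T\log A}.$$
Combine these two bounds with (6) and (9), and average over $t$:
$$J(\pi)-J(\hat\pi)\lesssim H^2\sqrt{\frac{\log A}T}+\frac{HC_T}\lambda+HC_S\eta+\lambda H(H^2C_S\eta+\beta).$$
Take $T=\lceil cH^4\log A/\varepsilon^2\rceil$ and $\lambda=cHC_T/\varepsilon$. For a sufficiently large constant $c'$, the suboptimality relative to $\pi$ is at most $\varepsilon$ once
$$\eta\le\frac{\varepsilon^2}{c'H^4C_SC_T},\qquad m\ge\frac{c'H^4C_T(\Lambda+\log(HT/\delta))}{\varepsilon^2}.$$
The first condition holds for some $\zeta$ with $1/\zeta=\tilde O(AC_S^2C_T^2H^8/\varepsilon^4)$. The sample sizes follow from $KN_S\ge c\,\Xi/\zeta$ and $n=mT$. ∎

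### C.3 Proof of Theorem 3

Apply (7) with $m=n$, taking a union bound over $h$, $g\in\mathcal F_h$ and $f_{h+1}\in\mathcal F_{h+1}$. This gives $\beta\lesssim H^2(\Lambda+\log(H/\delta))/n$. Comparing the minimizer $f_h$ with $g_V$ for $V=V_{h+1}^f$, we get
$$\|e_h^f\|_{\rho_{0;h}}^2\le3\|g_V-P_hV\|_{\rho_{0;h}}^2+4\beta\lesssim H^2C_S\zeta+\beta.$$
Apply (6) with $\pi'=\pi^f$ to an optimal policy and to $\pi^f$, and subtract. This yields
$$\mathrm{SubOpt}(\pi^f)\le2\sqrt{C_T}\sum_{h<H}\|e_h^f\|_{\rho_{0;h}},$$
which proves the theorem. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 1

### D.1 Proof of Theorem 4

We run OLIVE on $\mathcal F$ and use the potential argument of Du et al. (2021b). Put $k=\lceil cd\log(2dH/\varepsilon)\rceil$ and $\gamma=\varepsilon/(12H\sqrt k)$. Define the average Bellman error
$$\mathcal R_h(\pi,f)=\mathbb E_\pi\,e_h^f(s_h,\pi_h^f(s_h)).$$

**Algorithm 3: Online List Transfer.** Initially every $f\in\mathcal F$ survives. In each round $t\le Hk$:

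1. Choose a surviving $f^t$ maximizing $\mathbb EV_1^f$, and put $\pi^t=\pi^{f^t}$.
2. For each $h<H$, collect $m$ episodes that follow $\pi^t$ before step $h$ and take a uniform action at step $h$. Let $\hat{\mathcal R}_h(f)$ be the average of $A\,\mathbf 1\{a_h=\pi_h^f(s_h)\}\big(f_h(x_h)-V_{h+1}^f(s_{h+1})\big)$.
3. If $\sum_h\hat{\mathcal R}_h(f^t)\le\varepsilon/2$, return $\pi^t$. Otherwise remove every $f$ with $|\hat{\mathcal R}_h(f)|>2\gamma$ for some $h$.

Each summand in step 2 has mean $\mathcal R_h(\pi^t,f)$, absolute value at most $AH$ and second moment at most $AH^2$. It depends on $f$ only through $(f_h,f_{h+1})$. Take
$$m=\lceil cAH^2(\Lambda+\log(Hk/\delta))/\gamma^2\rceil.$$
By Bernstein's inequality, all estimates are within $\gamma$ of their means with probability at least $1-\delta$.

**Correctness.** Define $f^\circ$ backwards by $f_h^\circ=g_V$ with $V=V_{h+1}^{f^\circ}$. Lemma 3 gives $\mathbb E_\pi|e_h^{f^\circ}|\lesssim H\sqrt{C_S\zeta}$ for every $\pi$. Choose $\zeta$ so that this expectation is at most $\gamma$. This requires only $1/\zeta=\tilde O(C_SdH^4/\varepsilon^2)$.

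In particular $|\mathcal R_h(\pi,f^\circ)|\le\gamma$ for every $\pi$, so $f^\circ$ always survives. By (6),
$$\mathbb EV_1^{f^t}\ge\mathbb EV_1^{f^\circ}\ge\max_\pi J(\pi)-H\gamma,\qquad\mathbb EV_1^{f^t}-J(\pi^t)=\sum_{h<H}\mathcal R_h(\pi^t,f^t).$$
A returned policy therefore has suboptimality at most $\varepsilon/2+2H\gamma\le\varepsilon$.

**Termination.** We can write $\mathcal R_h(\pi,f)=X_h(\pi)^\top Y_h(f)$ with $\|X_h\|_2\le1$ and $\|Y_h\|_2\le2H\sqrt d$. For $h\ge2$, take
$$X_h(\pi)=\mathbb E_\pi\phi_{h-1}^*(x_{h-1}),\qquad Y_h(f)=\sum_s\mu_{0;h-1}^*(s)\,e_h^f(s,\pi_h^f(s)).$$
For $h=1$, the error does not depend on $\pi$, and we take $X_1$ to be a fixed unit vector.

A round that does not stop has $\mathcal R_h(\pi^t,f^t)\ge\varepsilon/(4H)$ for some $h$. Suppose that this happens $k$ times for the same $h$. Denote the vectors in those rounds by $X^j,Y^j$, and put
$$\Sigma_j=\frac{\gamma^2}{4H^2d}I+\sum_{l<j}X^lX^{l\top}.$$
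Survival implies $|X^{l\top}Y^j|\le3\gamma$ for $l<j$. Hence $Y^{j\top}\Sigma_jY^j\le9k\gamma^2=(\varepsilon/(4H))^2$. By Cauchy–Schwarz, $X^{j\top}\Sigma_j^{-1}X^j\ge1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

Bounding the final determinant by its trace gives $2^k\le(1+4H^2k/\gamma^2)^d$. This is false when the constant in $k$ is large enough. The algorithm therefore stops within $Hk$ rounds, using at most $H^2km=\tilde O(AH^6Kd^4/\varepsilon^2)$ episodes. ∎

### D.2 Proof of Corollary 1

We use the source task exploration lemma of Agarwal et al. (2023). Under realizability and the stated reachability condition, it takes $\mathrm{poly}(A,d,H,1/\psi,\log(|\Phi||\Upsilon|/\delta'))$ online episodes in source $i$. With probability at least $1-\delta'$, it returns a policy $\pi_i$ with $\mathbb E_{\pi_i}[\phi_h^*\phi_h^{*\top}]\succeq\lambda_0I$ for all $h$, where $\lambda_0=\tilde\Omega(\psi^2A^{-3}d^{-5}H^{-7})$. Apply it to every source with $\delta'=\delta/K$.

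Fix $s'$ and write $\mu=\mu_{i;h}^*(s')$. Since $0\le\mu^\top\phi_h^*\le\|\mu\|_2$, we have, for $\mu\ne0$,
$$\Pr\nolimits_{i,\pi_i}(s_{h+1}=s')=\mathbb E\,\mu^\top\phi_h^*\ge\frac{\mathbb E(\mu^\top\phi_h^*)^2}{\|\mu\|_2}\ge\lambda_0\|\mu\|_2.$$
By the span condition, every target policy $\pi$ then satisfies
$$\Pr\nolimits_{0,\pi}(s_{h+1}=s')\le\|\mu_{0;h}^*(s')\|_2\le\frac{\alpha_{\max}}{\lambda_0}\sum_i\Pr\nolimits_{i,\pi_i}(s_{h+1}=s').$$
The outer inequality also holds at the initial step, since $K\alpha_{\max}\ge1\ge\lambda_0$.

Collect each source episode by choosing $h$ uniformly and following $\pi_i$, except for a uniform action at step $h$. Then $\nu_h^\pi\le(\alpha_{\max}KHA/\lambda_0)\,\bar\rho_h$. By Proposition 1(i), Theorem 4 applies with $C_S=\kappa^2\alpha_{\max}KHA/\lambda_0$. ∎

## Appendix E: Proofs of the Lower Bounds

Throughout, rewards are zero except at the last step, and the source behavior policies are uniform.

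### E.1 Proof of Theorem 5

The target and the sources in $I$ start uniformly on $[L]$. The other sources start at a separate state with fixed features. At each state in $[L]$, the two actions have features $u$ and $u'$ in an unknown order. Let $\Phi$ consist of the $2^L$ possibilities, and draw $\phi^*$ uniformly.

Give reward one at $s'$ if $\mu_0^*(s')^\top(u-u')>0$, and zero otherwise. The values of the two actions then differ by $\|u-u'\|_0/2$.

By (1), the source data are independent of $\phi^*$. At least half of the states in $[L]$ are absent from the target data. At each of them, the learner chooses the worse action with probability $1/2$. The expected suboptimality is at least $\|u-u'\|_0/8$. ∎

**Informativeness cannot be dropped from Corollary 1.** Take $H=3$, $d=K=2$ and a common initial state. At every state, the two actions have features $e_1,e_2$. Their order is unknown on $[L]$ and fixed elsewhere.

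At step 1, regardless of the action, source 1 and the target move uniformly into $[L]$, while source 2 moves outside $[L]$. At step 2, source 1 has a head that ignores the feature. Source 2 and the target share a head that sends $e_1$ to reward one and $e_2$ to reward zero.

The span condition holds with $\alpha_{\max}=1$, and reachability holds with $\psi=1/2$. No online interaction with the sources reveals the orders on $[L]$. With at most $L/2$ target episodes, the argument above gives expected suboptimality at least $1/4$.

### E.2 Heads from Linear Forms

Let $\mathcal U=\{(1,z)/\sqrt d:z\in[-1,1]^{d-1}\}$, and identify a feature with its vector $z$. Let $\ell_1,\dots,\ell_q$ be linear forms bounded in absolute value by one on the cube. They define a head that moves to $(j,y)\in[q]\times\{\pm1\}$ with probability $(1+y\ell_j(z))/(2q)$.

To check the normalization in Definition 2.1, fix $g:\mathcal S\to[0,1]$. Its expectation is an affine function of $z$ with values in $[0,1]$ on the cube. The coefficients of this function therefore have $\ell_1$ norm at most one, and $\sum_sg(s)\mu(s)$ is $\sqrt d$ times the coefficient vector.

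For this head, a feature difference $v$ has seminorm $\frac1q\sum_j|\ell_j(v)|$. In both constructions below, the target has a single form and gives reward one when $y=1$.

### E.3 Proof of Theorem 6

Put $m=\lfloor d/2\rfloor-1$, $k=K-m\ge K/2$ and $M=km^2\gtrsim Kd^2$. Let $\Delta=\min\{1/2,\sqrt{MC_T/(16n)}\}$.

The initial states are triples $(i,j,l)\in[k]\times[m]\times[m]$, each with an unknown sign $\sigma_{ijl}$. Write $z=(w,p,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, padded with zeros if necessary. At state $(i,j,l)$, action $a\in\{\pm1\}$ has feature
$$w=a\Delta(\sigma_{i1l},\dots,\sigma_{iml}),\qquad p=a\Delta e_l,\qquad t=a\Delta\sigma_{ijl}.$$
A third action has $w=p=0$ and $t=-1$. The tasks are as follows.

- Source $i\le k$ starts uniformly on the states with first index $i$. Its $2m$ forms are $p_l$ for $l\in[m]$, and $(w_j-\sum_l\sigma_{ijl}p_l)/(m+1)$ for $j\in[m]$.
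- Source $k+j$ starts uniformly on the states with second index $j$. Its form is $(t-w_j)/2$.
- The target starts uniformly and has form $t$. Its behavior policy takes each of the actions $\pm1$ with probability $1/C_T$, and the third action otherwise.

Let $\Phi$ and $\Upsilon$ contain these maps and source heads for all $\sigma$. On each source's own states, the values of its forms do not depend on $\sigma$. Hence neither does the law of the source data.

**Coverage.** Every target action has probability at least $1/C_T$, so $\nu^\pi\le C_T\rho_0$. For a feature difference $v=(w,p,t)$ and any $i,j$,
$$|t|\le|t-w_j|+\Big|w_j-\sum_l\sigma_{ijl}p_l\Big|+\sum_l|p_l|\le2\|v\|_{k+j}+2m(m+1)\|v\|_i.$$
If $x$ has state $(i,j,l)$, then $\rho_i(x)=1/(3m^2)$ and $\rho_{k+j}(x)=1/(3km)$. Cauchy–Schwarz, together with $\bar\rho(x)\ge1/(3Km^2)$, gives
$$1/D(x)\le12K\big(km+m^4(m+1)^2\big).$$
Since $\rho_0(x)\le1/M$, we may take $C_S\lesssim K+d^4$.

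**Testing.** Suppose that $\sigma$ and $\sigma'$ differ at one state. The KL divergence between the laws of the data is
$$\frac{2n}{MC_T}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{8n\Delta^2}{MC_T}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniform $\sigma$, the learner therefore misses the optimal action $\sigma_{ijl}$ with probability at least $1/4$ at every state. Each other action loses at least $\Delta$. The expected suboptimality is at least $\Delta/4$. ∎

### E.4 Proof of Theorem 7

The initial states are $s\in\{0,1\}^m$, and the actions are $a\in\{\pm1\}$. Let $\mathcal G$ be any nonempty class of functions $\{0,1\}^m\to\{\pm1\}$. For $g\in\mathcal G$ and $\sigma\in\{\pm1\}^m$, define the representation
$$z_j(s,a)=a\,g(s)\prod_{l\le j}\sigma_l^{s_l},\qquad j=0,\dots,m.$$
The tasks are as follows.

- For $j\in[m]$ and $b\in\{0,1\}$, source $(j,b)$ starts uniformly on $\{s:s_j=b\}$ and has form $(z_j-\sigma_j^bz_{j-1})/2$.
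- Two further sources start uniformly and have forms $z_0$ and $0$.
- The target starts uniformly, acts uniformly and has form $z_m$.

Let $\Phi$ and $\Upsilon$ contain all these maps and source heads. The form of source $(j,b)$ vanishes on its own states, so the law of the source data does not depend on $\sigma$. In the target, $y=a\,g(s)\chi_\sigma(s)$, where $\chi_\sigma(s)=\prod_l\sigma_l^{s_l}$.

**Assumptions.** Give coefficient $1$ to the source with form $z_0$, coefficient $2$ to each source $(j,0)$, and coefficient $-2m$ to the source with form $0$. The coefficients sum to one, and the weighted forms sum to $z_m$. This proves the span condition.

Clearly $C_T=2$. For a feature difference $v$ and any $s$,
$$|v_m|\le|v_0|+2\sum_j\|v\|_{(j,s_j)}.$$
At $(s,a)$, the source with form $z_0$ has mass $2^{-m-1}$, and each source $(j,s_j)$ has mass $2^{-m}$. Cauchy–Schwarz and $\bar\rho\ge2^{-m}/K$ give $D\ge2^{-m}/(K(4m+2))$. So $C_S=2K^2$ suffices.

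For both lower bounds, fix $g$ and draw $\sigma$ uniformly.

**Part (a).** Condition on $\psi$, which is independent of $\sigma$. Testing against $y$ shows that the $\ell_1$ error at $x$ is at least $|w^\top\psi(x)-a\,g(s)\chi_\sigma(s)|$, for a vector $w$ determined by $\mu'$.

The $2^m$ functions $a\,g\chi_\sigma$ are orthonormal in $L_2(\rho_0)$. Their squared projections onto a space of dimension at most $p$ sum to at most $p$. Their average squared distance from that space is therefore at least $1-p/2^m$.

**Part (b).** Diakonikolas et al. (2010, Theorem 1.2) proved that $k$-wise independent uniform signs fool every halfspace with error $\xi$, provided that $k\ge c\,\xi^{-2}\log^2(1/\xi)$. So there is an absolute constant $k_0$ such that any two $k_0$-wise independent laws give each halfspace probabilities that differ by at most $1/24$.

Let $s^1,\dots,s^n$ be the initial states in the target data, and let $s$ be a fresh test state. With probability at least $1-(n+1)^{k_0+1}2^{-m}\ge1/2$, no nonempty subfamily of at most $k_0+1$ of these vectors sums to zero over $\mathbb F_2$.

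Condition on such states, on the first actions, on the source data and on the planner's randomness. Then $\chi_\sigma(s)$ is uniform. Given either of its values, the labels $y_\tau=2R_\tau-1$ are $k_0$-wise independent uniform signs.

Let $a_0$ be the action preferred in a tie at $s$, and let $a_1$ be the other action. Let $q_0,q_1$ be their unclipped scores, and let $[l,u]$ be the clipping interval, possibly infinite. If $l=u$, the planner always chooses $a_0$ and errs with probability $1/2$. Otherwise it chooses $a_1$ exactly when
$$q_1>q_0,\qquad q_1>l,\qquad q_0<u.$$
This is an intersection of three halfspaces in the labels.

Suppose that the planner errs with probability $e$ when $a_1$ is optimal. In that case each halfspace has probability at least $1-e$. When $a_0$ is optimal, their intersection then has probability at least $1-3(e+1/24)$. The conditional error probability is thus at least
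$$\tfrac12\big(e+\max\{0,\tfrac78-3e\}\big)\ge\tfrac7{48}>\tfrac18.$$
Each error costs one unit of reward, so the expected suboptimality is at least $1/16$. ∎

If $\mathcal G$ contains all functions, the argument of Appendix E.1 shows that a learner without source data also needs $\Omega(2^m)$ target episodes. In that case, both learning from scratch and linear planning on frozen features need exponentially many target episodes, while list transfer needs polynomially many.

**Proof of Remark 3.** Take $\mathcal G=\{1\}$ and change the target form to $z_m/2$. The coverage bounds remain valid, and $\Xi$ is polynomial in $m$. The source data can be generated without knowing $\sigma$. A target episode is equivalent to a pair $(s,ay)$, which is a uniform example of $\chi_\sigma$ with noise rate $1/4$.

The action gap is $1/2$. So a policy with suboptimality at most $1/16$ predicts $\chi_\sigma$ with error at most $1/8$. For uniform $s$, the product of its predictions at $s$ and $s+e_j$ equals $\sigma_j$ with probability at least $3/4$. Majority votes then recover $\sigma$ in polynomial time. ∎
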